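# Almost All Linearized Reed–Solomon Codes with Tall Constant-Size Blocks Can Be Efficiently List Decoded up to Radius $1-R-\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearized Reed–Solomon (LRS) codes are the sum-rank analogue of Reed–Solomon and Gabidulin codes. Known results on their list size are mainly lower bounds, and efficient list decoders have relied on folding, interleaving or subcodes. We show that the codes themselves can be list decoded close to the Singleton radius. Fix $\varepsilon>0$, a block size $\eta$, and a constant extension degree $m\geq\eta\cdot\mathrm{poly}(1/\varepsilon)$. Let the number of blocks $\ell$ be large, and let $q>\ell$ be any prime power. For almost all choices of evaluation points, made separately in each block, the LRS code of rate $R$ over $\mathbb F_{q^m}$ has list size $O(1/\varepsilon)$ at relative radius $1-R-\varepsilon$. The list can be computed deterministically in time polynomial in $\ell$ and $q$, and so can suitable evaluation points. The trade-off between radius and list size approaches the generalized Singleton bound, and there is no restriction on the characteristic.

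## I. Introduction

In the sum-rank metric, a word of length $n=\ell\eta$ over $\mathbb F_{q^m}$ is read as $\ell$ matrices of size $m\times\eta$ over $\mathbb F_q$, and its weight is the sum of their ranks. The metric arose in multi-shot network coding [1] and is also used in distributed storage [2]. Its main code family, due to Martínez-Peñas [3], consists of the linearized Reed–Solomon (LRS) codes. They exist for $\ell<q$ and $\eta\leq m$, and have minimum distance $n-k+1$ in dimension $k$. When $m$ is constant, their alphabet can be polynomial in $n$.

We ask whether LRS codes can be list decoded efficiently. Much is known about their two classical special cases.

Reed–Solomon (RS) codes ($m=1$) of rate $R$ can be decoded up to the Johnson radius $1-\sqrt R$ by the Guruswami–Sudan algorithm [4]. Generic RS codes have lists of size $L$ up to radius $\frac{L}{L+1}(1-R)$ [5], which is the generalized Singleton bound [6]. Over prime fields, polynomial-time decoding up to radius $1-R-\varepsilon$ was recently achieved in [7], [8]. In small characteristic, some RS codes have superpolynomial lists well below that radius [9], [10].

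Some Gabidulin codes ($\ell=1$) have exponential lists just beyond half the minimum distance [11]. Random Gabidulin codes with large $m/n$ have small lists up to radius $1-R-\varepsilon$ [12], [13], but these results do not provide a decoder.

For the general case, Puchinger and Rosenkilde [14] proved that LRS codes with $m=\eta$ and $\ell\in o(n)$ have exponential lists above the Johnson radius. They also found families with constant $\ell$ where this happens directly above half the distance. Positive results concern random codes [15], folded LRS codes [16], or decoding by randomized guessing [17]. The closest one is by Shang, Yuan and Zhu [18]. They decode $\mathbb F_q$-linear *subcodes* of LRS codes up to radius $1-R-\varepsilon$, with list size $q^{\mathrm{poly}(1/\varepsilon)}$ and an extension degree that is a multiple of $n$. We are not aware of a published polynomial-time algorithm that approaches this radius for a full LRS code with $m>1$.

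### A. Contributions

Fix $\eta,L\geq1$, $\varepsilon\in(0,1)$, and a constant
$$m\geq C\eta L^3\varepsilon^{-2}\ln(2L/\varepsilon),$$
where $C$ is absolute. Let $\ell$ be sufficiently large, and let $q>\ell$ be any prime power.

In Section III, we define *balanced* evaluation points. Random points are balanced with probability $1-q^{-\Omega(\ell)}$, and balanced points can be constructed deterministically in time polynomial in $n$ and $q$.

In Section IV, we show that an LRS code of rate $R\leq1-\varepsilon$ with balanced points has list size at most $L$ at radius
$$\tfrac{L}{L+1}(1-R-\varepsilon)\,n .$$
This is optimal up to $\varepsilon$: the sum-rank distance is at most the Hamming distance, so the bound of [6] applies.

In Section V, we compute this list deterministically in time polynomial in $n$ and $q$. For $\eta=1$, we obtain linear MDS codes that are efficiently list decodable up to capacity in the Hamming metric, over polynomial-size fields of any fixed characteristic.

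The results have three restrictions.

- The block size and $m$ are constants, and the exponent of the running time depends on them.
- The blocks are tall. For fixed $R$ and large $\eta$, the lower bound of [14] forces $m/\eta\in\Omega(1/\varepsilon)$ at radius $1-R-\varepsilon$.
- Each block has its own evaluation points, as in the original definition [3], whereas [14] uses one vector of points for all blocks. Some condition on the points is necessary (Proposition 16).

The decoder uses multivariate interpolation with multiplicities, in the tradition of [4], [19], [20]. The difficulty is to show that the interpolation polynomials have few common zeros. We construct polynomials in $L+1$ unknown messages that depend only on the code and bound the total agreement of these messages with any word. We then prove that, *for every received word*, they lie in the ideal generated by the interpolation polynomials (Lemma 11). Since skew polynomials embed in a division ring, this confines the list to affine spaces of dimension less than $L$ over $\mathbb F_q(x^m)$. The same principle then lowers the dimension to zero.

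Several ingredients are borrowed. Counting vanishing conditions by a law of large numbers, and passing to a canonical semistable subspace, come from Diophantine approximation and the theory of vector bundles [21], [22]. Lemma 8 is a variant of the subspace design property [23], and the induction in Theorem 10 adapts an argument of Chen and Zhang [24].

## II. Preliminaries

### A. Linearized Reed–Solomon Codes

Let $\sigma$ generate $\mathrm{Gal}(\mathbb F_{q^m}/\mathbb F_q)$, and let $\overline{\mathbb F}$ be an algebraic closure of $\mathbb F_{q^m}$. Using a fixed $\mathbb F_q$-basis $\omega_1,\dots,\omega_m$ of $\mathbb F_{q^m}$, we identify $\mathbb F_{q^m}^\eta$ with $\mathbb F_q^{m\times\eta}$. The sum-rank distance of two words with $\ell$ blocks is
$$\mathrm d(r,r')=\sum_{i=1}^\ell\operatorname{rk}(r_i-r_i').$$
We write $\mathcal L(\mathcal C,\tau)$ for the largest number of words of $\mathcal C$ in a ball of radius $\tau$.

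Let $A=\mathbb F_{q^m}[x;\sigma]$ be the skew polynomial ring with $xy=\sigma(y)x$. Its elements of degree less than $k$ form the set $A_{<k}$. For $a\in\mathbb F_{q^m}^*$, put $\theta_a(y)=a\sigma(y)$ and
$$f(y)_a=\sum_jf_j\theta_a^j(y)\qquad\text{for } f=\sum_j f_jx^j\in A.$$
Then $(fg)(y)_a=f(g(y)_a)_a$, and $\theta_a^m$ is multiplication by the norm of $a$.

**Definition 1** ([3])**.** An *evaluation pair* $(a,\beta)$ consists of elements $a_1,\dots,a_\ell\in\mathbb F_{q^m}^*$ with distinct norms $z_1,\dots,z_\ell\in\mathbb F_q^*$, and vectors $\beta_1,\dots,\beta_\ell\in\mathbb F_{q^m}^\eta$ of rank $\eta$. Let $\mathrm{ev}_i(f)=f(\beta_i)_{a_i}$, evaluated entrywise, and $\mathrm{ev}=(\mathrm{ev}_1,\dots,\mathrm{ev}_\ell)$. The *LRS code* of dimension $k\leq n$ is $\mathcal C_k=\mathrm{ev}(A_{<k})$.

### B. Skew Polynomials as Matrices

The element $z=x^m$ is central, and $\mathrm{ev}_i(zf)=z_i\,\mathrm{ev}_i(f)$. Put
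$$K=\mathbb F_q(z),\qquad \hat K=\mathbb F_q((z)),\qquad \Omega=\overline{\mathbb F}((z)).$$
The $m^2$ elements $\omega_vx^j$ with $0\leq j<m$ form the *standard basis* of $A$ over $\mathbb F_q[z]$. They are also a $\hat K$-basis of the division ring $\hat A=\mathbb F_{q^m}((x;\sigma))$ of skew Laurent series.

For $f\in\hat A$, define an $m\times m$ matrix $M(f)$ over $\mathbb F_{q^m}((z))$ by
$$x^vf=\sum_{j=0}^{m-1}M(f)_{vj}\,x^j\qquad(0\leq v<m).\tag{1}$$
The map $M$ is $\hat K$-linear and multiplicative, so $M(f)$ is invertible for $f\neq0$. For $f\in A_{<k}$, its entries are polynomials in $z$ of degree at most $k/m+1$. For a standard basis element, they have degree at most $1$.

Multiplying (1) by $x$ on the left gives
$$\sigma(M(f))=M(x)M(f)M(x)^{-1},\tag{2}$$
where $\sigma$ acts on coefficients and fixes $z$.

The matrix $\Phi_i=(\theta_{a_i}^j(\omega_v))_{0\leq j<m,\,1\leq v\leq m}$ is a Moore matrix with rescaled rows, hence invertible. Put $B_i=\Phi_i\beta_i\in\mathbb F_{q^m}^{m\times\eta}$. Evaluating (1) in block $i$ yields
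$$M(f)(z_i)\,B_i=\Phi_i\,\mathrm{ev}_i(f)\qquad(f\in A).\tag{3}$$

### C. Tools from Commutative Algebra

The multiplicity $\operatorname{mult}_pP$ is the least total degree in the Taylor expansion of a polynomial $P$ at a point $p$. It is additive in products and cannot decrease under polynomial substitution. The condition $\operatorname{mult}_pP\geq b$ is Zariski closed in $p$.

For a field $F$, every submodule of $F[z]^u$ has a *reduced basis* $P_1,P_2,\dots$, meaning that
$$\deg\sum_jc_jP_j=\max_j(\deg c_j+\deg P_j).$$
If the basis is sorted by degree, then $\deg P_j$ is the least $d$ such that the module contains $j$ independent elements of degree at most $d$. For a module of rank $u$, the degrees sum to its codimension in $F[z]^u$. Likewise, every $\mathbb F_q[z]$-submodule of $A$ has a basis with $\deg\sum_jc_jg_j=\max_j(m\deg c_j+\deg g_j)$. Over finite fields, such bases can be computed in polynomial time [25].

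We also use the following known result.

**Theorem 1** ([26], [27], [28])**.** *For ideals of a polynomial ring over $\mathbb F_q$ in a fixed number of variables, Gröbner bases and generators of the minimal primes can be computed deterministically. The time is polynomial in $q$ and in the number and degree of the given generators.*

### D. Parameters

Throughout Sections III–V, except in Proposition 16, we fix $\eta,L\geq1$, $\varepsilon\in(0,1)$ and $\delta=\varepsilon/9$. We also fix $m\geq\eta$ with
$$\frac m\eta\geq\frac{16L^3}{\delta^2}\,\Lambda,\qquad\text{where }\Lambda=\ln\frac{6m^2}{\delta\eta^2}.\tag{4}$$
This holds for all $m\geq C\eta L^3\varepsilon^{-2}\ln(2L/\varepsilon)$ with a suitable absolute constant $C$.

Implied constants may depend on $\eta,L,\varepsilon,m$, but not on $q$, $\ell$ or $k$. *Polynomial time* means deterministic time $(nq)^{O(1)}$. We assume that $\ell$ exceeds a sufficiently large constant, so the same is true of $q>\ell$. Put
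$$\mu=\lfloor m/L^2\rfloor,\qquad s=\lfloor(1-\delta)\mu\rfloor .$$
Then $\mu\geq m/(2L^2)$ and $\delta\mu\geq1$, hence $\mu\leq s/(1-2\delta)\leq(1+3\delta)s$. For all $k\leq n$, we obtain
$$L\eta\leq\mu,\qquad \delta^2\mu/4\geq2L\eta\Lambda,\qquad4L^2\eta\leq\delta m,\qquad\mu(k+m)\leq s(k+4\delta n).\tag{5}$$

## III. Almost All LRS Codes Are Balanced

For $1\leq w\leq L$, let $X=(X_1,\dots,X_w)$ be a tuple of $\mu\times m$ matrices. It has $D_w=w\mu m$ entries. Let $\mathcal V_w$ be the space of polynomials over $\overline{\mathbb F}$ of total degree at most $D_w$ in these entries. For an $m\times\eta$ matrix $B$ of rank $\eta$, define
$$\operatorname{cork}_B(X)=w\eta-\operatorname{rk}[X_1B\mid\cdots\mid X_wB].$$
We say that $X$ has *full rank* if its $w\mu$ rows are linearly independent.

**Definition 2.** An evaluation pair, and each of its LRS codes, is *balanced* if for every $1\leq w\leq L$ there is a set $\mathcal P_w\subseteq\mathcal V_w[z]$ with the following properties.

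- **(B1)** Every $P\in\mathcal P_w$ has $\deg_zP\leq2\delta swn$.
- **(B2)** For all $P\in\mathcal P_w$, all $i$, and all $X$ over $\overline{\mathbb F}$,
$$\operatorname{mult}_{(z_i,X)}P\geq s\big(\operatorname{cork}_{B_i}(X)-\lfloor\delta w\eta\rfloor\big).$$
- **(B3)** For every $X$ of full rank over $\Omega$, some $P\in\mathcal P_w$ has $P(z,X)\neq0$.

The definition does not involve $k$. The next lemma supplies the tuples to which (B3) will be applied. The second half of its proof is a standard argument for locally linearly dependent operators [29].

**Lemma 2.** *Let $w\leq L$, and let $g_1,\dots,g_w\in\hat A$ be linearly independent over $\hat K$. Then there is a matrix $U\in\overline{\mathbb F}^{\mu\times m}$ such that $(UM(g_1),\dots,UM(g_w))$ has full rank.*

*Proof.* Put $F=\mathbb F_{q^m}((z))$ and $M_c=\sum_jc_jM(g_j)$ for $c\in F^w$. We first show that $\operatorname{rk}M_c\geq m/w$ for $c\neq0$.

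By (2), the span of all $c$ with $\operatorname{rk}M_c<m/w$ is stable under $\sigma$. If it is nonzero, then by Galois descent it contains a nonzero $c\in\hat K^w$. This vector is a combination of at most $w$ spanning vectors, so $\operatorname{rk}M_c<m$. But $M_c=M(\sum_jc_jg_j)$ is invertible, a contradiction. Note that $m/w\geq w\mu$.

We now choose the rows of $U$ over $F$, one at a time. Suppose that $b<\mu$ rows have been chosen, and that their products with the $M(g_j)$ span a space $\mathcal N$ of dimension $bw$. For $y\in F^m$, define
$$\psi_y:F^w\to F^m/\mathcal N,\qquad c\mapsto yM_c,$$
and choose $y$ such that $\psi_y$ has maximal rank.

Assume that $\psi_y(c)=0$ for some $c\neq0$. Then $\psi_{y'}(c)\in\operatorname{im}\psi_y$ for every $y'$, since otherwise $\psi_{y+\xi y'}$ would have larger rank for all but finitely many $\xi\in F$. Hence $\operatorname{rk}M_c\leq bw+w-1<w\mu$, a contradiction. So $\psi_y$ is injective, and $y$ can serve as the next row.

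Thus some $w\mu\times w\mu$ minor is a nonzero polynomial in the entries of $U$. As $\overline{\mathbb F}$ is infinite, it is nonzero at some $U$ over $\overline{\mathbb F}$. ∎

In the next three lemmas, we fix $w$ and write $\mathcal V=\mathcal V_w$, $D=D_w$ and $h=w\eta$.

### A. The Conditions Imposed by One Block

For $B\in\overline{\mathbb F}^{m\times\eta}$ of rank $\eta$, let
$$\mathcal S_B=\{P\in\mathcal V:\ \operatorname{mult}_XP\geq s\operatorname{cork}_B(X)\text{ whenever }\operatorname{cork}_B(X)\geq\delta h\}.$$
The group $\mathrm{GL}_m(\overline{\mathbb F})$ acts on $\mathcal V$ by $(G\cdot P)(X)=P(X_1G,\dots,X_wG)$, and $G\cdot\mathcal S_B=\mathcal S_{GB}$. Let $B_\circ$ consist of the first $\eta$ columns of the identity matrix.

**Lemma 3.** *The codimension of $\mathcal S_B$ in $\mathcal V$ is at most $\delta\dim\mathcal V$.*

*Proof.* We may assume $B=B_\circ$. Then $Y=[X_1B\mid\cdots\mid X_wB]$ is a $\mu\times h$ matrix of variables. Fix an integer $b$ with $\delta h\leq b\leq h$, and substitute
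$$Y=[\,Y'\mid Y'\Gamma+E\,],$$
where $Y'$, $\Gamma$ and $E$ have sizes $\mu\times(h-b)$, $(h-b)\times b$ and $\mu\times b$.

For fixed $\Gamma$, this is an invertible linear change of variables. The matrices $[Y'\mid Y'\Gamma]$ are dense among those of rank at most $h-b$. Therefore $P$ has multiplicity at least $sb$ wherever $\operatorname{cork}_B\geq b$ if and only if, after the substitution, every monomial of $E$-degree less than $sb$ has coefficient zero.

The substituted polynomial has degree at most $D$ in $\Gamma$, and degree at most $D$ in the other $D$ variables. Since $\delta h^2\leq bh\leq D$ and $D/h^2\leq m^2/\eta^2$, the number of possible monomials in $\Gamma$ is at most
$$\binom{D+bh}{bh}\leq\Big(\frac{6D}{bh}\Big)^{bh}\leq\exp(bh\Lambda).$$

The $\dim\mathcal V$ monomials in the other variables correspond to strings of $D$ stars and $D$ bars. Order the variables so that the $E$-degree is the number of stars before bar number $b\mu$. If it is less than $sb$, then the first $b(\mu+s)$ symbols contain at least $b\mu$ bars. This exceeds the mean for a random string by at least $b\delta\mu/2$. By Hoeffding's inequality for sampling without replacement [30] and by (5), the fraction of such strings is at most
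$$\exp(-b\delta^2\mu/4)\leq\exp(-2bh\Lambda).$$
Summing over $b$, the number of linear conditions is at most $\sum_{b\geq1}\exp(-b\Lambda)\dim\mathcal V\leq\delta\dim\mathcal V$. ∎

For a subspace $\mathcal N\subseteq\mathcal V$, put
$$\rho_B(\mathcal N)=\dim\big((\mathcal N+\mathcal S_B)/\mathcal S_B\big),\qquad\rho(\mathcal N)=\max_B\rho_B(\mathcal N).$$
We call $B$ *generic for $\mathcal N$* if it attains the maximum.

**Lemma 4.**

1. *For every $\mathcal N$, there is a nonzero polynomial of degree $O(1)$ in the entries of $B$ such that all $B$ outside its zero set are generic for $\mathcal N$.*
2. *There are $\lambda\leq\delta$ and a nonzero $\mathrm{GL}_m(\overline{\mathbb F})$-invariant subspace $\mathcal U\subseteq\mathcal V$, defined over $\mathbb F_q$, such that $\rho(\mathcal U)=\lambda\dim\mathcal U$ and $\rho(\mathcal N)\geq\lambda\dim\mathcal N$ for all $\mathcal N$.*

*Proof.* 1) The dimension of $\mathcal N+G\cdot\mathcal S_{B_\circ}$ is maximal on a dense open set of $G$. So some generic $B$ has a nonzero top $\eta\times\eta$ minor. For every $B$ with nonzero top minor, appending the last $m-\eta$ unit vectors gives an invertible $G$ with $GB_\circ=B$. Hence $\mathcal S_B$ has a basis whose coordinates are polynomials of degree at most $D$ in $B$. Join it with a basis of $\mathcal N$, and take a largest minor that is not identically zero. Its product with the top minor of $B$ is the required polynomial.

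2) Let $\lambda$ be the minimum of $\rho(\mathcal N)/\dim\mathcal N$ over all $\mathcal N\neq0$. Lemma 3 gives $\lambda\leq\delta$. Choosing one $B$ that is generic for all four spaces below, we see that
$$\rho(\mathcal N+\mathcal N')+\rho(\mathcal N\cap\mathcal N')\leq\rho(\mathcal N)+\rho(\mathcal N').$$
Thus the sum of two minimizers is a minimizer, and there is a unique largest minimizer $\mathcal U$. The function $\rho$ is invariant under $\mathrm{GL}_m(\overline{\mathbb F})$ and under $\mathrm{Gal}(\overline{\mathbb F}/\mathbb F_q)$. By uniqueness, so is $\mathcal U$. ∎

### B. Adding One Block at a Time

Put $u=\dim\mathcal U$, $e=sh$ and $\mathcal M_0=\mathcal U[z]$. Let $\mathcal M_i$ be the kernel of the natural map
$$\mathcal M_{i-1}\to(\mathcal V/\mathcal S_{B_i})[z]\big/(z-z_i)^e .\tag{6}$$
The module $\mathcal M_i$ contains $\prod_{j\leq i}(z-z_j)^e\,\mathcal U[z]$. So it is free of rank $u$, and evaluating a basis of $\mathcal M_{i-1}$ at $z_i$ gives a basis of $\mathcal U$.

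Choose a reduced basis $P_1,\dots,P_u$ of $\mathcal M_{i-1}$, sorted by degree and depending only on the first $i-1$ blocks. We call block $i$ *good* if $B_i$ is generic for each of the spaces
$$\mathcal N_j=\langle P_1(z_i),\dots,P_j(z_i)\rangle,\qquad1\leq j\leq u.$$

**Lemma 5.** *If at most $\delta\ell/u-1$ blocks are not good, then a reduced basis of $\mathcal M_\ell$ satisfies (B1)–(B3).*

*Proof.* Let $d_1\leq\dots\leq d_u$ be the degrees of a reduced basis of $\mathcal M_{i-1}$, and let $\bar d$ be their mean. Define
$$\Theta_j=j\bar d-(d_1+\dots+d_j),\qquad\Psi=\max_{0\leq j\leq u}\big(\Theta_j-ej(u-j)\big)\geq0 .$$
Primes denote the corresponding objects for $\mathcal M_i$. We have $(z-z_i)^e\mathcal M_{i-1}\subseteq\mathcal M_i\subseteq\mathcal M_{i-1}$, and the image of (6) has dimension at most $e\rho(\mathcal U)$. Therefore
$$d_j\leq d_j'\leq d_j+e,\qquad\bar d'\leq\bar d+e\lambda .$$
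In particular, $\Psi'\leq\Psi+eu$.

We claim that $\Psi'\leq\Psi$ if block $i$ is good. Let $j$ attain the maximum in $\Psi'$. If $j\in\{0,u\}$, then $\Psi'=0$. Otherwise, comparing $j$ with $j-1$ and $j+1$ gives $d'_{j+1}-d'_j\geq2e$, so $d_{j+1}>d_j'$. By reducedness, $P'_1,\dots,P'_j$ arise from $P_1,\dots,P_j$ through a $j\times j$ polynomial matrix $T$, and
$$\deg\det T\leq\sum_{v\leq j}(d'_v-d_v).$$

As block $i$ is good, at least $\lambda j$ of the polynomials $P_1,\dots,P_j$ have values at $z_i$ that are independent modulo $\mathcal S_{B_i}$. Their images under (6) are free generators of a module over $\overline{\mathbb F}[z]/(z-z_i)^e$. Since $P'_1,\dots,P'_j$ lie in the kernel of (6), it follows that $\deg\det T\geq e\lambda j$. Hence $\Theta'_j\leq\Theta_j$, which proves the claim.

Initially $\bar d=\Psi=0$. So the largest degree in a reduced basis of $\mathcal M_\ell$ is
$$\bar d+\Theta_{u-1}\leq e\lambda\ell+e(u-1)+eu\Big(\frac{\delta\ell}u-1\Big)\leq2\delta e\ell=2\delta swn .$$
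This is (B1).

The first $e$ Taylor coefficients at $z_i$ of any $P\in\mathcal M_\ell$ lie in $\mathcal S_{B_i}$. Also $e\geq s\operatorname{cork}_{B_i}(X)$ for all $X$. This gives (B2), which is vacuous when $\operatorname{cork}_{B_i}(X)<\delta h$.

Finally, suppose that the whole basis vanishes at a tuple $X$ of full rank over $\Omega$. The basis spans $\mathcal U\otimes\overline{\mathbb F}(z)$, so every $P\in\mathcal U$ vanishes at $X$. By invariance, $P(X_1G,\dots,X_wG)=0$ for all $G\in\mathrm{GL}_m(\overline{\mathbb F})$, and hence identically in $G$. Since $X$ has full rank, every tuple over $\Omega$ has this form for some $G\in\Omega^{m\times m}$. Thus $\mathcal U=0$, a contradiction. This proves (B3). ∎

**Construction 6.** Let $a_1,\dots,a_\ell$ have distinct nonzero norms. For $i=1,\dots,\ell$, search $\mathbb F_{q^m}^\eta$ for a vector $\beta_i$ of rank $\eta$ that makes block $i$ good for all $w\leq L$.

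**Theorem 7.** *Assume the parameters of Section II-D, and let $a_1,\dots,a_\ell$ have distinct nonzero norms.*

1. *If the $\beta_i$ are independent and uniform among the vectors of rank $\eta$, then $(a,\beta)$ is balanced with probability $1-q^{-\Omega(\ell)}$.*
2. *Construction 6 yields a balanced pair and runs in polynomial time.*

*Proof.* 1) The matrix $B_i=\Phi_i\beta_i$ is an invertible linear function of the entries of $\beta_i\in\mathbb F_q^{m\times\eta}$. Fix $w$ and condition on the earlier blocks. By Lemma 4 and the Schwartz–Zippel lemma, block $i$ fails to be good with probability at most $C_1/q$, for a constant $C_1$. So the hypothesis of Lemma 5 fails with probability at most
$$2^\ell(C_1/q)^{\lfloor\delta\ell/u\rfloor}.$$
This is $q^{-\Omega(\ell)}$, because $u\leq\dim\mathcal V=O(1)$ and $q$ is large. Take a union bound over $w$.

2) Since $LC_1/q<1$, a suitable $\beta_i$ always exists, and Lemma 5 applies. For the running time, the spaces $\mathcal S_B$ are given by the linear system in Lemma 3, which has constant size. By Lemma 4, $\rho(\mathcal N)$ is the maximum of $\rho_B(\mathcal N)$ over all $B$ with entries in $\mathbb F_q$. We can therefore find $\mathcal U$ among the $q^{O(1)}$ subspaces defined over $\mathbb F_q$. The modules $\mathcal M_i$ are defined over $\mathbb F_{q^m}$ and have reduced bases of degree $O(\ell)$, which can be computed in polynomial time. There are at most $q^{m\eta}$ candidates for each $\beta_i$. ∎

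## IV. Balanced LRS Codes Approach the Generalized Singleton Bound

From now on, the evaluation pair is balanced and $1\leq k\leq(1-\varepsilon)n$. Put
$$\kappa=\frac km,\qquad\tau=\frac{L}{L+1}(n-k-\varepsilon n),\qquad t=n-\tau=\frac{n+L(k+\varepsilon n)}{L+1}.$$

**Lemma 8.** *Let $1\leq w\leq L$, and let $g_1,\dots,g_w\in A_{<k}$ be linearly independent over $K$. Put*
$$\mathrm{def}_i=w\eta-\operatorname{rk}[\mathrm{ev}_i(g_1)\mid\cdots\mid\mathrm{ev}_i(g_w)].$$
*Then $\sum_i\mathrm{def}_i\leq w(k+7\delta n)$.*

*Proof.* The $g_j$ are also independent over $\hat K$. By Lemma 2 and (B3), there are $U$ and $P\in\mathcal P_w$ such that
$$P\big(z,UM(g_1),\dots,UM(g_w)\big)\in\overline{\mathbb F}[z]$$
is nonzero. By (B1) and (5), its degree is at most $2\delta swn+w\mu(k+m)\leq sw(k+6\delta n)$. By (3) and (B2), it vanishes at $z_i$ to order at least $s(\mathrm{def}_i-\delta w\eta)$. Summing over $i$ gives the claim. ∎

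**Definition 3.** A *frame* of dimension $w$ is a tuple $g_0,g_1,\dots,g_w\in A$ with two properties. The elements $g_1,\dots,g_w$ are linearly independent over $K$. Whenever $f=g_0+\sum_jc_jg_j$ lies in $A_{<k}$ with $c\in K^w$, the *coordinates* $c_j$ are polynomials of degree at most $\kappa$. The frame is *short* if all $g_j$ lie in $A_{<k}$.

The *standard frame* consists of $g_0=0$ and the standard basis.

Every $K$-affine space $T$ that is spanned by elements of $A_{<k}$ is parametrized by a short frame. Indeed, take any $g_0\in T\cap A_{<k}$ and a reduced basis of the $\mathbb F_q[z]$-module generated by $(T\cap A_{<k})-g_0$.

Fix a received word $r$ and a frame. For $\gamma\in\overline{\mathbb F}^w$, define
$$E_i(\gamma)=r_i-\mathrm{ev}_i(g_0)-\sum_{j=1}^w\gamma_j\,\mathrm{ev}_i(g_j),\qquad\mathrm{agr}_i(\gamma)=\dim\ker E_i(\gamma).$$
Kernels are taken in $\overline{\mathbb F}^\eta$. If $f$ has polynomial coordinates $c$, then $r_i-\mathrm{ev}_i(f)=E_i(c(z_i))$, so
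$$n-\mathrm d(r,\mathrm{ev}(f))=\sum_i\mathrm{agr}_i(c(z_i)).\tag{7}$$

**Lemma 9.** *Fix $i$ and a finite family of points $\gamma^{(j)}\in\overline{\mathbb F}^w$, $j\in J$. For $J'\subseteq J$, put $Z(J')=\sum_{j\in J'}\ker E_i(\gamma^{(j)})$. Let $J=J_0\sqcup\dots\sqcup J_w$. Assume that for each $v$, some affine function $\varphi_v$ vanishes at all points indexed by $J_0,\dots,J_{v-1}$ and at no point indexed by $J_v$. Then*
$$\sum_{v=0}^w\dim Z(J_v)-\dim Z(J)\leq\mathrm{def}_i .$$

*Proof.* Let $\mathcal K_v\subseteq\overline{\mathbb F}^{w+1}\otimes\overline{\mathbb F}^\eta$ be spanned by all $(1,\gamma^{(j)})\otimes y$ with $j\in J_0\cup\dots\cup J_v$ and $y\in\ker E_i(\gamma^{(j)})$. View $\varphi_v$ as a linear form on $\overline{\mathbb F}^{w+1}$. Then $\varphi_v\otimes\mathrm{id}$ vanishes on $\mathcal K_{v-1}$ and maps $\mathcal K_v$ onto $Z(J_v)$. Hence $\dim\mathcal K_w\geq\sum_v\dim Z(J_v)$.

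Projection to the first of the $w+1$ components maps $\mathcal K_w$ onto $Z(J)$. Every element $(0,y_1,\dots,y_w)$ of its kernel satisfies $\sum_j\mathrm{ev}_i(g_j)y_j=0$. So the kernel has dimension at most $\mathrm{def}_i$. ∎

**Theorem 10.** *Assume the parameters of Section II-D. Every balanced LRS code with $k\leq(1-\varepsilon)n$ satisfies $\mathcal L(\mathcal C_k,\tau)\leq L$.*

*Proof.* For a finite set $J\subseteq A_{<k}$, put
$$Z_i(J)=\sum_{f\in J}\ker(r_i-\mathrm{ev}_i(f)),\qquad\zeta(J)=\sum_i\dim Z_i(J).$$
We show by induction that, for $1\leq|J|\leq L+1$,
$$\sum_{f\in J}\zeta(\{f\})-\zeta(J)\leq(|J|-1)(k+8\delta n).\tag{8}$$
This is trivial for $|J|=1$.

Otherwise, let $f_0,\dots,f_w\in J$ be an affine basis of the $K$-affine span of $J$, so $1\leq w\leq L$. Choose a short frame for this span, with coordinates $c(f)$. Let $J_v$ consist of the elements of $J$ in the affine span of $f_0,\dots,f_v$ but not in that of $f_0,\dots,f_{v-1}$.

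Let $\varphi_v(c)$ be the determinant with rows $(1,c(f_0)),\dots,(1,c(f_w))$, with row $v$ replaced by $(1,c)$. It vanishes on $J_0,\dots,J_{v-1}$. At each element of $J_v$, its value is a nonzero polynomial of degree at most $w\kappa$. So after setting $z=z_i$, Lemma 9 applies in all but at most $(L+1)w\kappa$ blocks. In the remaining blocks, the left side of its inequality is at most $w\eta$. By Lemma 8 and (5),
$$\sum_v\zeta(J_v)-\zeta(J)\leq w(k+7\delta n)+(L+1)w^2\eta\kappa\leq w(k+8\delta n).$$
Adding (8) for the sets $J_v$ proves (8) for $J$, since $\sum_v(|J_v|-1)=|J|-1-w$.

As $\zeta(J)\leq n$, any $L+1$ messages satisfy
$$\sum_{f\in J}\big(n-\mathrm d(r,\mathrm{ev}(f))\big)\leq n+L(k+8\delta n)<(L+1)t.$$
So their codewords cannot all lie within distance $\tau$ of $r$. ∎

## V. Balanced LRS Codes Can Be List Decoded in Polynomial Time

### A. Interpolation

Fix a frame of dimension $w$ and positive integer constants $s'$ and $D'$. Give weight $1$ to $z$ and weight $\kappa$ to each of the variables $c=(c_1,\dots,c_w)$.

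**Definition 4.** The *interpolation space* $\mathcal I$ consists of all $Q\in\mathbb F_q[z,c]$ of degree at most $D'$ in $c$ and weighted degree less than $s't$ such that
$$\operatorname{mult}_{(z_i,\gamma)}Q\geq s'\,\mathrm{agr}_i(\gamma)\qquad\text{for all $i$ and all }\gamma\in\overline{\mathbb F}^w.\tag{9}$$

Each set $\{\gamma:\mathrm{agr}_i(\gamma)\geq b\}$ is defined by minors of $E_i$. Condition (9) says that the Hasse derivatives of $Q$ of order less than $s'b$, taken at $z=z_i$, lie in all minimal primes of that ideal of minors. By Theorem 1, a basis of $\mathcal I$ can be computed in polynomial time. As $\mathbb F_q$ is perfect, the same conditions over $\overline{\mathbb F}$ define $\mathcal I\otimes\overline{\mathbb F}$.

Suppose that $f\in A_{<k}$ has coordinates $c(z)$ and $\mathrm d(r,\mathrm{ev}(f))\leq\tau$. For $Q\in\mathcal I$, the polynomial $Q(z,c(z))$ has degree less than $s't$. By (7), it has at least $s't$ zeros, counted with multiplicity. So $c(z)$ is a common zero of $\mathcal I$.

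The following lemma is the main step. It shows that common zeros of $\mathcal I$ obey the same joint constraints as codewords close to $r$.

**Lemma 11.** *Let $P\in\overline{\mathbb F}[z,c^{(0)},\dots,c^{(N)}]$ have degree at most $D'$ in each $c^{(j)}$ and weighted degree less than $(N+1)s't$. Assume that*
$$\operatorname{mult}_{(z_i,\gamma^{(0)},\dots,\gamma^{(N)})}P\geq s'\sum_{j=0}^N\mathrm{agr}_i(\gamma^{(j)})\tag{10}$$
*for all $i$ and all $\gamma^{(j)}\in\overline{\mathbb F}^w$. Then $P$ lies in the ideal generated by the $Q(z,c^{(j)})$ with $Q\in\mathcal I$ and $0\leq j\leq N$. In particular, $P$ vanishes on every tuple of common zeros of $\mathcal I$ in $\Omega^w$.*

*Proof.* Let $\mathcal Q$ be the $\overline{\mathbb F}[z]$-module of all $Q\in\overline{\mathbb F}[z,c]$ of degree at most $D'$ in $c$ that satisfy (9). Order monomials by weighted degree, and break ties lexicographically in $c$.

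For each monomial $c^\alpha$ of degree at most $D'$, the module contains $c^\alpha\prod_i(z-z_i)^{s'\eta}$. Choose $Q_\alpha\in\mathcal Q$ with the smallest possible leading monomial of the form $z^bc^\alpha$. By division, the $Q_\alpha$ form a basis of $\mathcal Q$. They also form an $\overline{\mathbb F}(z)$-basis of all polynomials of degree at most $D'$ in $c$. Hence
$$P=\sum_{\alpha_0,\dots,\alpha_N}p_{\alpha_0,\dots,\alpha_N}(z)\prod_{j=0}^NQ_{\alpha_j}(z,c^{(j)})\tag{11}$$
with coefficients in $\overline{\mathbb F}(z)$.

*The coefficients have no poles.* Fix $\xi\in\overline{\mathbb F}$, put $\pi=z-\xi$, and let $O$ be the local ring of $\overline{\mathbb F}[z]$ at $\xi$. Write $\mathrm{agr}=\mathrm{agr}_i$ if $\xi=z_i$, and $\mathrm{agr}=0$ otherwise. For $\gamma\in\overline{\mathbb F}^w$ and a monomial $y^\nu$ in $w$ new variables, define a linear form
$$\psi_{\gamma,\nu}(Q)=\pi^{-s'\mathrm{agr}(\gamma)}\cdot\big(\text{coefficient of $y^\nu$ in }Q(z,\gamma+\pi y)\big).$$

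A polynomial $Q$ over $\overline{\mathbb F}(z)$ of degree at most $D'$ lies in $O\mathcal Q$ if and only if all $\psi_{\gamma,\nu}(Q)$ lie in $O$. Indeed, the conditions with $\nu=0$ force the coefficients of $Q$ into $O$, by interpolation. Given this, the conditions are exactly the multiplicity conditions at $\xi$. Those at the other $z_i$ can be met by multiplying with a unit of $O$.

It follows that the vectors $(\psi_{\gamma,\nu}(Q_\alpha))_\alpha$ generate the whole free $O$-module indexed by $\alpha$. Otherwise, by Nakayama's lemma, some nontrivial $\overline{\mathbb F}$-combination $Q$ of the $Q_\alpha$ would have all $\psi_{\gamma,\nu}(Q)\in\pi O$. Then $Q/\pi\in O\mathcal Q$, which is impossible because the $Q_\alpha$ are a basis.

So every coordinate function of this basis is an $O$-combination of the $\psi_{\gamma,\nu}$. Each coefficient in (11) is therefore an $O$-combination of values
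$$(\psi_{\gamma^{(0)},\nu_0}\otimes\cdots\otimes\psi_{\gamma^{(N)},\nu_N})(P).$$
These lie in $O$ by (10). As $\xi$ was arbitrary, the coefficients are polynomials.

*Every term contains an interpolation polynomial.* Order monomials in all the variables by weighted degree, and then lexicographically in $c^{(0)},\dots,c^{(N)}$. The nonzero terms of (11) have distinct leading monomials. So each term has weighted degree less than $(N+1)s't$. One of its $N+1$ factors $Q_{\alpha_j}$ then has weighted degree less than $s't$, and lies in $\mathcal I\otimes\overline{\mathbb F}$. ∎

### B. Root Finding

Call a $K$-affine subspace $H\subseteq K^w$ *rich* if the set of common zeros of $\mathcal I$ in $H\otimes\hat K$ is nonempty and is not covered by finitely many proper $\hat K$-affine subspaces of $H\otimes\hat K$.

**Lemma 12.** *In polynomial time, one can compute a set $\mathcal H$ of $K$-affine subspaces such that every common zero of $\mathcal I$ in $K^w$ lies in a rich member of $\mathcal H$.*

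*Proof.* Compute the minimal primes of the ideal generated by $\mathcal I$ in $\mathbb F_q[z,c]$. For every prime found, compute the minimal primes of its singular locus, using the Jacobian criterion over the perfect field $\mathbb F_q$, and repeat. The dimension drops in each round, so the recursion has constant depth. By Theorem 1, it takes polynomial time.

For each computed prime $\mathfrak p$ with $\mathfrak p\cap\mathbb F_q[z]=0$, add to $\mathcal H$ the subspace $H_{\mathfrak p}$ defined by the elements of $\mathfrak p$ of degree at most one in $c$. Equations for it can be read from a Gröbner basis for an order that first compares the degree in $c$.

Let $c^*\in K^w$ be a common zero, and let $\mathfrak q\subseteq\mathbb F_q[z,c]$ be the kernel of evaluation at $c^*$. Choose a maximal $\mathfrak p$ among the computed primes contained in $\mathfrak q$. Then $c^*\in H_{\mathfrak p}$. By maximality, $\mathfrak q$ is outside the singular locus of $\mathfrak p$. So $c^*$ is a regular point of the integral $K$-variety $W$ defined by $\mathfrak p$.

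A regular rational point is smooth, and an integral variety with a smooth rational point is geometrically integral. By the implicit function theorem over the complete field $\hat K$, the set $W(\hat K)$ is Zariski dense in $W_{\hat K}$. See [31, Chapters 2 and 3] for these facts.

The ideal of $W_{\hat K}$ is obtained from that of $W$ by extending scalars. Hence the irreducible variety $W_{\hat K}$ lies in no proper affine subspace of $H_{\mathfrak p}\otimes\hat K$, and so in no finite union of them. By density, $H_{\mathfrak p}$ is rich. ∎

The decoder does not need to recognize rich subspaces, because their dimension is bounded.

**Lemma 13.**

1. *For the standard frame and $(s',D')=(s,D_L)$, every rich subspace has dimension less than $L$.*
2. *For a short frame of dimension $1\leq w<L$ and $(s',D')=(1,8L^3\eta)$, every rich subspace has dimension less than $w$.*

*Proof.* 1) Let $g_1,\dots,g_{m^2}$ be the standard basis. For $U\in\overline{\mathbb F}^{\mu\times m}$ and $P_*\in\mathcal P_L$, put
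$$X_j=U\sum_v\big(c^{(j)}_v-c^{(0)}_v\big)M(g_v),\qquad P=P_*(z,X_1,\dots,X_L)\prod_i(z-z_i)^{s(\eta+\lfloor\delta L\eta\rfloor)} .$$
At a point $(z_i,\gamma^{(0)},\dots,\gamma^{(L)})$, equation (3) gives
$$X_jB_i=U\Phi_i\big(E_i(\gamma^{(0)})-E_i(\gamma^{(j)})\big).$$
So $[X_1B_i\mid\cdots\mid X_LB_i]$ has rank at most $\sum_{j=0}^L\operatorname{rk}E_i(\gamma^{(j)})$. Equivalently,
$$\operatorname{cork}_{B_i}(X)\geq\sum_{j=0}^L\mathrm{agr}_i(\gamma^{(j)})-\eta .$$
With (B2), this proves (10).

The polynomial $P$ has degree at most $D_L$ in the variables $c^{(j)}$. The entries of $X_j$ have weighted degree at most $\kappa+1$. By (B1) and (5), the weighted degree of $P$ is at most
$$2\delta sLn+L\mu(k+m)+s(n+\delta Ln)\leq s\big(n+L(k+7\delta n)\big)<(L+1)st .$$
By Lemma 11, $P$ vanishes on all tuples of common zeros, for every choice of $U$ and $P_*$.

A rich subspace of dimension at least $L$ yields $L+1$ common zeros that are affinely independent over $\hat K$. Their differences from the first one define $L$ elements of $\hat A$ that are independent over $\hat K$. By Lemma 2 and (B3), some choice of $U$ and $P_*$ makes $P$ nonzero on this tuple, a contradiction.

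2) Put $b=\lceil L/w\rceil$ and $N=bw$, so $L\leq N<2L$. For $1\leq v\leq b$, let $G_v=\{(v-1)w,\dots,vw-1\}$. Define
$$\Delta=\prod_{v=1}^b\ \prod_{j=vw}^N\det\big[(1,c^{(j')})\big]_{j'\in G_v\cup\{j\}},\qquad P=\Delta^{(N+1)\eta}\prod_i(z-z_i)^{\eta+b\,\mathrm{def}_i}.$$
We check (10) at a point $(z_i,\gamma^{(0)},\dots,\gamma^{(N)})$. If $\Delta$ vanishes there, the first factor of $P$ suffices.

Otherwise, apply Lemma 9 to the partition of $\{(v-1)w,\dots,N\}$ into the singletons of $G_v$ followed by $\{vw,\dots,N\}$. The nonzero determinants provide the required affine functions. We obtain
$$\sum_{j\in G_v}\mathrm{agr}_i(\gamma^{(j)})+\dim Z(\{vw,\dots,N\})-\dim Z(\{(v-1)w,\dots,N\})\leq\mathrm{def}_i .$$
Summing over $v$ gives $\sum_{j=0}^N\mathrm{agr}_i(\gamma^{(j)})\leq\eta+b\,\mathrm{def}_i$. So the second factor of $P$ suffices, and (10) holds.

The degree of $\Delta$ is at most $N^2$. Thus $P$ has degree at most $N^2(N+1)\eta\leq8L^3\eta$ in the variables $c^{(j)}$. By Lemma 8 and (5), its weighted degree is at most
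$$N^2(N+1)\eta\kappa+n+N(k+7\delta n)\leq n+N(k+8\delta n)<(N+1)t .$$
The last step uses $8\delta<\varepsilon$, $N\geq L$ and $k+\varepsilon n\leq n$. By Lemma 11, $\Delta$ vanishes on all tuples of common zeros.

If $K^w$ were rich, we could choose $N+1$ common zeros successively so that any $w+1$ of them are affinely independent. Then $\Delta$ would be nonzero on this tuple, a contradiction. ∎

### C. The Decoder

The decoder calls the following recursive procedure on the standard frame. Its input is a frame of dimension $w$.

1. If $w=0$, output $g_0$ provided that $\mathrm d(r,\mathrm{ev}(g_0))\leq\tau$, and return.
2. Compute $\mathcal I$ with the parameters of Lemma 13, and compute $\mathcal H$ as in Lemma 12.
3. For each $H\in\mathcal H$ with $\dim H<\min\{L,w\}$, compute the $\mathbb F_q$-affine space of all $f\in A_{<k}$ with coordinates in $H$. If it is nonempty, compute a short frame for its $K$-affine span and recurse.

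**Theorem 14.** *Assume the parameters of Section II-D. For every balanced LRS code with $k\leq(1-\varepsilon)n$ and every received word $r$, the decoder finds exactly the messages whose codewords lie within distance $\tau=\frac L{L+1}(n-k-\varepsilon n)$ of $r$. It runs in deterministic time $(nq)^{O(1)}$.*

*Proof.* Every output is checked in Step 1. Conversely, let $f$ be such a message in the affine space of the current frame, and let $w\geq1$. Its coordinates are a common zero of $\mathcal I$, so they lie in a rich $H\in\mathcal H$. By Lemma 13, this $H$ is processed in Step 3. The dimension decreases in every call, so $f$ eventually reaches Step 1.

The recursion has depth at most $L+1$. Every frame after the first is short, so it is described by $O(n)$ elements of $\mathbb F_q$. Step 3 needs only linear algebra over $\mathbb F_q$ and basis reduction. Each call therefore takes polynomial time and makes polynomially many further calls. ∎

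**Corollary 15.** *Fix $\eta\geq1$ and $\varepsilon_0\in(0,1)$. Fix $m\geq C'\eta\,\varepsilon_0^{-5}\ln(2/\varepsilon_0)$, where $C'$ is an absolute constant. For all sufficiently large $\ell$ and every prime power $q>\ell$, one can construct in polynomial time an evaluation pair with the following property. Each of its LRS codes of rate $R<1-\varepsilon_0$ can be list decoded in polynomial time up to radius $(1-R-\varepsilon_0)n$, with list size at most $\lceil2/\varepsilon_0\rceil$. For any $a_1,\dots,a_\ell$ with distinct nonzero norms, random $\beta_1,\dots,\beta_\ell$ have this property with probability $1-q^{-\Omega(\ell)}$.*

*Proof.* Apply Theorems 7, 10 and 14 with $L=\lceil2/\varepsilon_0\rceil$ and $\varepsilon=\varepsilon_0/2$. Then $\tau/n\geq1-R-\varepsilon-\frac1{L+1}\geq1-R-\varepsilon_0$. ∎

For example, $q$ may be the least power of two above $\ell$. The alphabet size and all running times are then polynomial in $n$.

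Finally, the corollary cannot hold for all evaluation pairs when $R<1/2$, however large the constant $m$ is. This is so even for prime $q$, in contrast to the case of RS codes [7].

**Proposition 16.** *Let $\eta\leq m$ both be even, and let $a_1,\dots,a_\ell$ have distinct nonzero norms. There is a choice of $\beta$ such that $\mathcal L(\mathcal C_k,n/2)\geq2^{\lfloor(k-1)/m\rfloor}$ for all $1\leq k\leq n$.*

*Proof.* Take $\omega\in\mathbb F_{q^2}\setminus\mathbb F_q$ and $y_1,\dots,y_{\eta/2}\in\mathbb F_{q^m}$ independent over $\mathbb F_{q^2}$. Let every $\beta_i$ consist of the pairs $(y_j,\omega y_j)$.

Put $b=\lfloor(k-1)/m\rfloor<q$, and fix $b$ distinct monic irreducible quadratics in $\mathbb F_q[z]$. Multiplying one monic linear factor of each gives $2^b$ polynomials $f\in\mathbb F_{q^2}[z]$, all in $A_{<k}$. Fix one of them, $f_*$, and let $r_i$ consist of the pairs $f_*(z_i)\cdot(y_j,\omega^qy_j)$.

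We have $\mathrm{ev}_i(f)=f(z_i)\beta_i$. The elements $f(z_i)$ and $f_*(z_i)$ have the same nonzero norm from $\mathbb F_{q^2}$ to $\mathbb F_q$. By Hilbert's Theorem 90, the $\mathbb F_q$-linear map $\xi\mapsto f_*(z_i)\xi^q-f(z_i)\xi$ on $\mathbb F_{q^2}$ has a nonzero kernel. So each pair of columns of $r_i-\mathrm{ev}_i(f)$ has rank at most one, and $\mathrm d(r,\mathrm{ev}(f))\leq n/2$. ∎
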